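# The Price of Low Order in the General Distance Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The general distance problem of H∞ synthesis is considered for real-rational data, with a limit on the order of the solution. Chu and Doyle observed that a best approximation of the (1,1) block alone is optimal within a factor √2 for two blocks and 2 for four blocks. The sharp factors are shown to be κ = √2 and κ = 5/3. For every fixed (1,1) block with an unstable pole, no design of bounded order improves on κ against the worst choice of the other blocks. If the data have order at most n and the solution has order at most k, with k₀ ≤ k ≤ n, the best possible guarantee is κ − Θ(k/n). Here k₀ and the implied constants depend only on the (1,1) block. The worst-case cost of using one state fewer than a best approximation generally needs is also found exactly, for antistable (1,1) blocks. In an explicit example, the zero solution loses a factor arbitrarily close to κ and remains optimal until the order reaches one third (two blocks) or one fifth (four blocks) of the order of the data.

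## Notation

Except in Section 5, functions are defined on the unit circle, with normalized measure |·|. The bilinear map to the half-plane preserves all the norms and degrees being compared.

- $RL_\infty$: real-rational matrices with no poles on the circle.
- $RH_\infty$: those with no poles in $|z|\le1$ (*stable*).
- $G^*$: the pointwise adjoint on the circle. $G$ is *antistable* if $G^*\in RH_\infty$.
- $\mathbf H_G$: the Hankel operator $f\mapsto \mathbf P_{H_2^\perp}Gf$ on $H_2$.
- $\deg G$: the McMillan degree, or *order*. It is subadditive under sums and products, and does not increase on taking a submatrix, an adjoint or a trace.

## 1. Introduction

For $R\in RL_\infty$ and $Q\in H_\infty$, put

$$J(Q)=\left\|\begin{bmatrix}R_{11}-Q&R_{12}\\R_{21}&R_{22}\end{bmatrix}\right\|_\infty .$$

We compare the two quantities

$$\gamma_o=\inf_{Q\in H_\infty}J(Q),\qquad \gamma^{(k)}=\inf\{J(Q):Q\in RH_\infty,\ \deg Q\le k\}.$$

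The first is the optimal norm of the 4-block general distance problem (GDP). In the 2-block GDP the second block column is absent. Any $R\in RL_\infty$ with $R_{11}=G$ is called a *completion* of $G$. Its other blocks may have any size.

Chu and Doyle [1] compute $\gamma_o$ by γ-iteration and propose two economies. One is to reduce the order of the data and of the solution. The other is to skip the iteration and take for $Q$ a best approximation of $R_{11}$. The order of this $Q$ does not depend on the other blocks, and they state that it achieves $\sqrt2\,\gamma_o$ for two blocks and $2\gamma_o$ for four. (Their bound $\gamma_{u_1}$ in fact gives $\sqrt3$.) It is natural to expect that γ-iteration followed by model reduction gives a much better guarantee at a comparable order. We show that in the worst case it does not, and neither does any other method.

Later work described all solutions of the GDP [6], obtained controllers with the order of the plant [3], and expressed order constraints as rank conditions on matrix inequalities [5]. The error bounds of Enns [4] and Glover [7] give upper estimates for the loss caused by reduction. To our knowledge, this work does not determine how much the three fixed blocks can add to the ratio $\gamma^{(k)}/\gamma_o$.

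Section 2 lowers the 4-block factor to 5/3. Section 3 finds the supremum of $\gamma^{(k)}/\gamma_o$ over the completions of any given $G$ with $\mathbf H_G\ne0$. Section 4 limits the order of the completion and gives matching lower and upper bounds on what additional states can gain. Section 5 treats orders below that of the best approximation, and Section 6 contains the explicit example.

Besides spectral factorization, two published results are used.

**(F1)** ([8], [7]) For $G\in RL_\infty$, the distance from $G$ to $H_\infty$ is $\|\mathbf H_G\|$, and it is attained by some $Q_*\in RH_\infty$. If $G$ is antistable of degree $d\ge1$, one can take $\deg Q_*\le d-1$.

**(F2)** ([7, Section 9]) Every $Q\in RH_\infty$ has an approximant in $RH_\infty$ of degree at most $k$ whose $L_\infty$ error is at most $\sum_{i>k}\sigma_i(\mathbf H_{Q^*})$.

## 2. Bounds for the General Distance Problem

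For $t\ge0$ define $\Phi(t)$ and $a=a(t)$ by

$$\text{4-block:}\quad \Phi(t)=\frac{t+2\sqrt{t^2+3}}3,\qquad a=\frac{\sqrt{t^2+3}-t}3;$$

$$\text{2-block:}\quad \Phi(t)=\sqrt{1+t^2},\qquad a=0 .$$

In both cases $\Phi$ is convex and strictly increasing. Put

$$c=\sqrt{1-a^2},\qquad A_t=\begin{bmatrix}t&c\\c&a\end{bmatrix},\qquad \kappa=\Phi(1).$$

Thus $\kappa=5/3$ or $\kappa=\sqrt2$.

The two cases are treated together. **In the 2-block case, delete the second block column from $A_t$ and from each matrix partitioned like $R$.**

**Lemma 2.1.** *Let $Y$ be a constant block matrix with $\|Y_{11}\|\le t$ whose second block row and second block column are contractions. Then $\|Y\|\le\Phi(t)=\|A_t\|$.*

*Proof.* The 2-block case is immediate. For four blocks, compress $Y$ to the directions of the components of a top pair of singular vectors. This gives a scalar $2\times2$ matrix with the same norm that satisfies the same hypotheses. If its (2,2) entry has modulus $d$, its entries are bounded in modulus by those of

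$$D=\begin{bmatrix}t&\sqrt{1-d^2}\\ \sqrt{1-d^2}&d\end{bmatrix}.$$

The number $\lambda=\Phi(t)$ satisfies $\lambda-t=2a>0$ and $3\lambda^2-2t\lambda-t^2=4$. Hence

$$\det(\lambda I-D)=(\lambda-t)(\lambda-d)-1+d^2=(d-a)^2 .$$

So $\lambda I-D$ is positive semidefinite, and it is singular for $d=a$. Since $D$ is symmetric with nonnegative entries, its norm is its largest eigenvalue. ∎

There are nonnegative unit vectors $\xi,\chi$ with $\chi^TA_t\xi=\Phi(t)$. Testing with them gives, for $\varepsilon\ge0$,

$$\operatorname{Re}x\ge t-\varepsilon\quad\Longrightarrow\quad\left\|\begin{bmatrix}x&c\\c&a\end{bmatrix}\right\|\ge\Phi(t)-\varepsilon. \tag{2.1}$$

**Theorem 2.2.** *Let $R$ be a completion of $G$, where $\mathbf H_G\neq0$. For every $Q\in H_\infty$,*

$$J(Q)\le\gamma_o\,\Phi\!\left(\frac{\|G-Q\|_\infty}{\gamma_o}\right)\le\gamma_o\,\Phi\!\left(\frac{\|G-Q\|_\infty}{\|\mathbf H_G\|}\right).$$

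*In particular, every best approximation of $G$ satisfies $J(Q)\le\kappa\gamma_o$.*

*Proof.* The norms of $\mathbf H_G$ and of the second block row and column of $R$ are at most $\gamma_o$. Divide by $\gamma_o$ and apply Lemma 2.1 at each point of the circle. ∎

**Remark.** The same argument gives $\gamma_o\le\frac53\gamma_{l_2}\le\frac53\gamma_{l_1}$ for the lower bounds of [1, Theorem 3.4]. Equality holds for

$$R=\begin{bmatrix}z^{-1}&c\\c&az\end{bmatrix},\qquad a=\tfrac13 .$$

Here $\gamma_{l_1}=\gamma_{l_2}=1$. Multiply the first row by $z$ and the second column by $z^{-1}$. Since $1-zQ$ has mean 1, (2.1) gives $J(Q)\ge5/3$ for all $Q\in H_\infty$.

In this example the best approximation is itself optimal. To show that it can *lose* the factor κ requires a different construction.

## 3. Solutions of Bounded Order

For $G\in RL_\infty$ with $\mathbf H_G\ne0$, define

$$t_k(G)=\frac{\inf\{\|G-Q\|_\infty:Q\in RH_\infty,\ \deg Q\le k\}}{\|\mathbf H_G\|}.$$

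By (F1), $t_k(G)\ge1$, with equality for all large $k$.

**Theorem 3.1.** *For every $G\in RL_\infty$ with $\mathbf H_G\ne0$ and every $k\ge0$,*

$$\sup_{\text{completions of }G}\ \frac{\gamma^{(k)}}{\gamma_o}=\Phi\big(t_k(G)\big).$$

*In particular, the supremum is never below κ. If $G$ is scalar, completions with scalar blocks suffice.*

The completion will have many narrow resonances. An unrestricted solution can respond to all of them at almost no cost, while a solution of order $k$ must miss one. Two lemmas are needed, the first of which is a standard compactness fact.

**Lemma 3.2.** *A bounded sequence in $RH_\infty$ with degrees at most $k$ has a subsequence whose poles converge on the Riemann sphere, and which converges locally uniformly away from their limits to some $Q\in RH_\infty$. The degree of $Q$ is at most the number of these limits that lie off the circle, counted with multiplicity.*

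*Proof.* In the variable $w=1/z$ the functions are proper, with poles in $|w|<1$. Pass to a subsequence whose monic pole polynomials $q_\nu$ have a common degree and converge to $q$.

Each minor has the form $p_\nu/q_\nu$ with $\deg p_\nu\le\deg q_\nu$. The $p_\nu$ are uniformly bounded on the circle, so we may assume that they converge too. Every minor of the limit $Q$ is then proper with denominator $q$, so the pole polynomial of $Q$ divides $q$. Since $Q$ is bounded in $|w|>1$, it has no pole on the circle. ∎

**Lemma 3.3.** *Let $E=G-Q_*$ with $Q_*\in RH_\infty$, and let $\varphi\in RH_\infty$ be scalar. Let $Y\in RL_\infty$ satisfy $Y_{11}-(1-\varphi)E\in RH_\infty$, and form $R$ by replacing $Y_{11}$ with $G$. Then*

$$\gamma_o\le\|Y\|_\infty+\|\mathbf H_{\varphi E}\| .$$

*The last term tends to zero if $\varphi$ stays uniformly bounded and tends to zero almost everywhere.*

*Proof.* Write $Y_{11}=G-\varphi E-S$ with $S$ stable. Let $S'$ be a best approximation of $\varphi E$, and take $Q=S+S'$. Then $G-Q=Y_{11}+(\varphi E-S')$, which gives the inequality.

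Next, $\mathbf H_{\varphi E}f=\mathbf H_E(\varphi f)$, and $\mathbf H_E$ has finite rank. If $\sigma_i$ and $e_i$ are its nonzero singular values and right singular vectors, then $\|\mathbf H_{\varphi E}\|\le\sum_i\sigma_i\|\bar\varphi e_i\|_2$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 3.1.* The upper bound is Theorem 2.2. For the lower bound, let $G$ be $p\times m$ and scale it so that $\|\mathbf H_G\|=1$. Put $t=t_k(G)$, take $a,c$ for this $t$, and choose $E=G-Q_*$ with $\|E\|_\infty=1$. Fix $\varepsilon>0$. Since $J(Q)\ge\|G-Q\|_\infty$, it is enough to consider $Q$ in the bounded set

$$\mathcal Q=\{Q\in RH_\infty:\deg Q\le k,\ \|G-Q\|_\infty\le\Phi(t)\}.$$

*Step 1: finitely many tests.* Choose a dense sequence of triples $(\zeta_j,u_j,v_j)$, where the $\zeta_j$ are distinct points of the open upper semicircle and $u_j\in\mathbb C^p$, $v_j\in\mathbb C^m$ are unit vectors. We claim that for some $N$,

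$$\max_{j\le N}\ \operatorname{Re}\,u_j^*(G-Q)(\zeta_j)v_j>t-\varepsilon\qquad\text{for all }Q\in\mathcal Q. \tag{3.1}$$

Otherwise, take a violator for each $N$ and apply Lemma 3.2. The limit $Q$ has degree at most $k$ and satisfies $\operatorname{Re}u_j^*(G-Q)(\zeta_j)v_j\le t-\varepsilon$ for all but finitely many $j$. Density and conjugate symmetry give $\|G-Q\|_\infty\le t-\varepsilon$, contrary to the definition of $t$.

*Step 2: peak functions.* Add the complex conjugate triples, with indices $-1,\dots,-N$. For an integer $q\ge1$ and $\delta>0$, put

$$g_j(z)=\frac{1-\bar\zeta_jz}{1+\bar\zeta_jz},\qquad \varphi_j=\frac1q\sum_{l=1}^q\frac{2^{-l}\delta}{2^{-l}\delta+g_j}.$$

Each $\varphi_j$ is analytic and bounded by 1 in the closed disc, and $\varphi_j(\zeta_j)=1$. As $\delta\to0$, it tends to zero uniformly outside any neighbourhood of $\zeta_j$.

On the circle $g_j=ix$ is imaginary. A term $f=\beta/(\beta+ix)$ with $\beta>0$ satisfies

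$$|f|+|1-f|\le1+\min(\beta/|x|,\ |x|/\beta).$$

Summed over $\beta=2^{-l}\delta$, these minima total at most 4. Therefore

$$|\varphi_j|+|1-\varphi_j|\le1+4/q. \tag{3.2}$$

*Step 3: the completion.* Let

$$M_j=\begin{bmatrix}-a\,u_jv_j^*&cI_p\\cI_m&a\,v_ju_j^*\end{bmatrix},\qquad\varphi=\sum_j\varphi_j,\qquad Y=(1-\varphi)\begin{bmatrix}E&0\\0&0\end{bmatrix}+\sum_j\varphi_jM_j .$$

The block columns of $M_j$ are contractions with orthogonal ranges, so $\|M_j\|\le1$. The function $Y$ is real-rational. Applying (3.2) at the nearest node gives $\|Y\|_\infty\le1+4/q+o(1)$ as $\delta\to0$. Form $R$ as in Lemma 3.3. Then

$$\gamma_o\le1+4/q+o(1).$$

At each $\zeta_j$, the three fixed blocks of $R$ tend to those of $M_j$. Given $Q\in\mathcal Q$, choose $j$ by (3.1). Compress the error matrix at $\zeta_j$ to the row directions $u_j,v_j$ and the column directions $v_j,u_j$. Up to a term $o(1)$ that does not depend on $Q$, the result is the matrix in (2.1). Hence

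$$\gamma^{(k)}\ge\Phi(t)-\varepsilon-o(1).$$

Let $\delta\to0$, then $q\to\infty$, then $\varepsilon\to0$. ∎

**Remark.** The matrices $M_j$ are norm-preserving dilations in the sense of [2]. Peak functions with values close to $[0,1]$ are a classical device of peak interpolation in the disc algebra.

## 4. Order and Performance

Theorem 3.1 places no limit on the order of the completion. Let $\rho(G;n,k)$ be the supremum of $\gamma^{(k)}/\gamma_o$ over the completions of $G$ with $\deg R\le n$.

**Theorem 4.1.** *For every $G\in RL_\infty$ with $\mathbf H_G\ne0$ there are positive constants $c_1,c_2,k_0$, depending only on $G$, such that*

$$\kappa-c_2\,\frac kn\ \le\ \rho(G;n,k)\ \le\ \kappa-c_1\,\frac kn\qquad(k_0\le k\le n).$$

Thus any fixed improvement on κ requires, in the worst case, a fixed fraction of the order of the data. For small improvements, the necessary and sufficient fractions are both proportional to the improvement.

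Throughout this section $G$ is $p\times m$, $\|\mathbf H_G\|=1$, and $a,c,\xi,\chi$ correspond to $t=1$. The symbols $C$ and $c'$ denote positive constants depending only on $G$, and $k_0$ is taken sufficiently large.

The space $\mathcal M=\{v\in H_2:\|\mathbf H_Gv\|_2=\|v\|_2\}$ is finite-dimensional, consists of rational functions, and is invariant under conjugation of coefficients. It therefore has a real-rational orthonormal basis $v_1,\dots,v_\mu$.

Suppose that $E=G-Q_*$ has norm 1 and $v\in\mathcal M$. Then equality holds throughout $\|\mathbf H_Gv\|_2\le\|Ev\|_2\le\|v\|_2$, and consequently

$$Ev=\mathbf H_Gv\in H_2^\perp,\qquad E^*Ev=v. \tag{4.1}$$

### The lower bound

For a scalar inner function $b$, put $\varphi=(1-b)/2$ and

$$\Theta=\begin{bmatrix}1-(1+a)\varphi&c\varphi\\c\varphi&1-(1-a)\varphi\end{bmatrix}. \tag{4.2}$$

The full $2\times2$ matrix equals $I-(1-b)ee^T$ for the unit vector $e=\big(\sqrt{(1+a)/2},\,-\sqrt{(1-a)/2}\big)^T$. It is therefore unitary on the circle.

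Take $b=(r-z^N)/(1-rz^N)$ with $0<r<1$, so that

$$\varphi=\frac{(1-r)(1+z^N)}{2(1-rz^N)}.$$

This function equals 1 at the $N$th roots of unity, and tends to zero elsewhere as $r\to1$. With $E$ as above, let

$$R=\begin{bmatrix}G&c\varphi E\\c\varphi I_m&(1-(1-a)\varphi)I_m\end{bmatrix}.$$

Apply Lemma 3.3 to $Y=\operatorname{diag}(E,I_m)(\Theta\otimes I_m)$ and the scalar function $(1+a)\varphi$. It gives $\gamma_o\le1+o(1)$ as $r\to1$. Also $\deg R\le C+3mN$, so we can arrange $\deg R\le n$ with $N\ge n/(6m)$.

Let $Q\in RH_\infty$ have $\deg Q\le k$ and $J(Q)\le\kappa$. Put $v=v_1$, $w=Ev$, and

$$h=\operatorname{Re}\,w^*(G-Q)v-v^*v .$$

By (4.1), $h$ has mean zero. It is bounded by $C$, and on the circle it agrees with a rational function of degree at most $2k+C$. Unless it is constant, it takes each value at most $2k+C$ times. Its total variation is therefore at most $Ck$. (This is the counting idea behind Spijker's lemma [11].) It follows that its average over the $N$th roots of unity is at least $-Ck/N$.

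At each such root, test the error matrix with $(\xi_1v,\xi_2v)$ on the right and $(\chi_1w,\chi_2v)$ on the left. Since $w^*w=v^*v$ and $\varphi=1$ there,

$$J(Q)\,v^*v\ \ge\ \kappa\,v^*v+\chi_1\xi_1h .$$

For large $N$ the average of $v^*v$ over the roots is at least 1/2. Hence $J(Q)\ge\kappa-Ck/N$, uniformly in $r$. Letting $r\to1$ proves the lower bound. ∎

### The upper bound

The plan is to lower the error slightly wherever the off-diagonal blocks matter, and to compensate on a few arcs where they do not. The first lemma isolates the directions in which the error has to be lowered. Splitting along maximizing vectors is an idea from superoptimal approximation [10,12].

**Lemma 4.2.** *Let $V=[v_1\ \cdots\ v_\mu]$. There are $\theta\in(0,1)$, $Q_*\in RH_\infty$, and $\Pi\in RL_\infty$, equal almost everywhere to the orthogonal projection onto the range of $V$, such that $E=G-Q_*$ satisfies*

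$$\|E\|_\infty=1,\qquad E^*E\,\Pi=\Pi,\qquad\|E(I-\Pi)\|_\infty\le\theta .$$

*Proof.* Let $V_0$ consist of a maximal set of columns of $V$ that are independent over the rational functions. Put $\Pi=V_0(V_0^*V_0)^{-1}V_0^*$. It is bounded on the circle, so it has no poles there.

Choose $\theta\in(0,1)$ above every singular value of $\mathbf H_G$ other than 1. Let $W$ be a unit in $RH_\infty$ with $W^*W=\Pi+\theta^2(I-\Pi)$. Write $f\in H_2$ as $v+f'$ with $v\in\mathcal M$ and $f'\perp\mathcal M$. Since $(I-\Pi)f=(I-\Pi)f'$,

$$\|\mathbf H_Gf\|_2^2\le\|f\|_2^2-(1-\theta^2)\|f'\|_2^2\le\|Wf\|_2^2 .$$

Thus $\|\mathbf H_{GW^{-1}}\|\le1$, and (F1) gives $Q_*\in RH_\infty$ with $E^*E\le W^*W$. This yields both norm statements. The identity $E^*E\Pi=\Pi$ follows from (4.1). ∎

**Lemma 4.3.** *Let $0<\eta\le1$ and $1\le j\le N$. Let $\Omega_0$ be a conjugation-symmetric union of at most $N$ arcs, with $|\Omega_0|\le1/2$. There is a scalar $f\in RH_\infty$ with $\deg f\le4j$ and $f(0)=1$ such that*

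$$\|f\|_\infty\le(1+3\eta)^2,\qquad|f|\le\Big(1+\frac{\eta j}{8N}\Big)^{-1}\ \text{ on }\Omega_0 .$$

*Proof.* Let $g(s)=1+\eta(s+3)/(s+1)^2$. For real $x$ we have $|g(ix)|\le1+3\eta$ and

$$|g(ix)|^2-1=\frac{2\eta(3-x^2)+\eta^2(9+x^2)}{(1+x^2)^2}\le\frac{\eta(15-x^2)}{(1+x^2)^2}.$$

So $|g(ix)|\le1$ for $|x|\ge4$. Also $g(s)\ge1+\eta/(s+1)$ for $s>0$.

For an arc $I$ of positive length with midpoint $\zeta$, put

$$f_I(z)=g\!\left(\frac{8}{\pi|I|}\cdot\frac{1-\bar\zeta z}{1+\bar\zeta z}\right).$$

Then $|f_I|\le1$ off $I$, because $\tan y\ge y$ on $[0,\pi/2)$. Moreover $f_I(0)\ge1+\eta|I|/4$.

The complement of $\Omega_0$ has at most $N$ components. Take the $j$ longest, or all those of positive length if there are fewer. Their total measure is at least $j/(2N)$. Let $F$ be the product of the corresponding $f_I$. Since the arcs are disjoint, $\|F\|_\infty\le1+3\eta$. Also $|F|\le1$ on $\Omega_0$, and $F(0)\ge1+\eta j/(8N)$. The function $f(z)=F(z)\overline{F(\bar z)}/F(0)^2$ has the required properties. ∎

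*Proof of the upper bound in Theorem 4.1.* Take $E,\Pi,\theta$ from Lemma 4.2. Then $\Pi'=E\Pi E^*$ is an orthogonal projection and $\Pi'E=E\Pi$. Fix a nonconstant real finite Blaschke product $B$ with $BE\Pi\in RH_\infty$. Fix $\eta\in(0,1]$ so small that

$$\kappa':=\max\{(1+3\eta)^2,\ \Phi(\theta)\}+\eta<\kappa .$$

All these choices depend only on $G$. Now let $R$ be a completion with $\deg R\le n$, and note that $\gamma_o\ge1$. In the 2-block case, omit the terms containing $R_{12}$ below.

*Step 1: the critical frequencies.* Define

$$\psi=\|R_{21}\Pi\|_F^2+\|\Pi'R_{12}\|_F^2,\qquad\Omega=\{\psi>\eta^2\}.$$

The function $\psi$ is real-rational, of degree at most $4n+C\le5n$. Thus $\Omega$ is a symmetric union of at most $5n$ arcs.

Put $w_i=Ev_i$. By (4.1), $\langle(G-Q)v_i,w_i\rangle=1$ for every $Q\in H_\infty$. Hence both $(G-Q)v_i$ and $(G-Q)^*w_i$ have $L_2$ norm at least 1. The first block column and row of the error then give

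$$\|R_{21}v_i\|_2^2\le\gamma_o^2-1,\qquad\|R_{12}^*w_i\|_2^2\le\gamma_o^2-1 .$$

Let $\lambda(\zeta)$ be the least nonzero eigenvalue of $V(\zeta)V(\zeta)^*$. Almost everywhere, $\lambda\Pi\le VV^*$ and $\lambda\Pi'\le EVV^*E^*$. Therefore

$$\eta^2\int_\Omega\lambda\ \le\ \int\lambda\psi\ \le\ 2\mu(\gamma_o^2-1).$$

Since $\lambda>0$ almost everywhere, there is $\delta>0$, depending only on $G$, such that $\gamma_o\le1+\delta$ implies $|\Omega|\le1/(2\|B'\|_\infty)$.

If $\gamma_o>1+\delta$, Theorem 2.2 gives $J(Q_*)/\gamma_o\le\Phi(1/(1+\delta))<\kappa$. This is enough, because $k/n\le1$. We may therefore assume that $|B(\Omega)|\le1/2$.

*Step 2: the solution.* Apply Lemma 4.3 with

$$\Omega_0=B(\Omega),\qquad N=5n,\qquad j=\lfloor k/(8m\deg B)\rfloor,$$

and set

$$Q=Q_*-(f\circ B-1)E\Pi .$$

Since $f(0)=1$, the function $f\circ B-1$ is divisible by $B$, so $Q\in RH_\infty$. Its degree is at most $C+4jm\deg B\le k$. Moreover

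$$G-Q=(f\circ B)\,\Pi'E\Pi+(I-\Pi')E(I-\Pi).$$

*Step 3: the error.* On $\Omega$ we have

$$\|G-Q\|\le\max(|f\circ B|,\theta)\le1-c'k/n .$$

By Lemma 2.1 and the convexity of $\Phi$, the full error there has norm at most

$$\gamma_o\Phi(1-c'k/n)\le\gamma_o\big(\kappa-c'(\kappa-\Phi(0))\,k/n\big).$$

Off $\Omega$, subtract $R_{21}\Pi$ and $\Pi'R_{12}$ from the off-diagonal blocks. This changes the norm by at most $\eta$. What remains is the orthogonal direct sum of $(f\circ B)E\Pi$ and

$$\begin{bmatrix}(I-\Pi')E(I-\Pi)&(I-\Pi')R_{12}\\R_{21}(I-\Pi)&R_{22}\end{bmatrix}.$$

The first summand has norm at most $(1+3\eta)^2$. By Lemma 2.1, the second has norm at most $\gamma_o\Phi(\theta)$. So the error off $\Omega$ is at most $\kappa'\gamma_o$. Together, the two estimates give $J(Q)\le(\kappa-c_1k/n)\gamma_o$. ∎

## 5. Model Reduction Below the Order of the Best Approximation

If $G$ is antistable of degree $d$, then $d-1$ states suffice for the factor κ. We now ask what happens with fewer. Let $T(d,k)$ be the supremum of $t_k(G)$ over antistable $G$ of degree $d$ and of any size.

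**Theorem 5.1.** *For $0\le k\le d-1$,*

$$\Big\lceil\frac d{k+1}\Big\rceil\le T(d,k)\le d-k .$$

*The lower bound holds already for scalar $G$.*

The upper bound is a direct consequence of Glover's results. The lower bound uses widely spaced real poles, the usual example for the tightness of the balanced truncation bound [4,13]. The point here is that it holds against *every* solution of order $k$, with the quotient rounded *up*. The rounding makes the bounds meet at $k=d-2$.

*Proof.* Take $Q_*$ from (F1). Since $G^*$ is stable, $\|\mathbf H_{Q_*^*}\|\le\|G-Q_*\|_\infty=\|\mathbf H_G\|$. Applying (F2) to $Q_*$ gives $t_k(G)\le1+(d-1-k)$.

For the lower bound we work in the half-plane, with

$$G_L(s)=\sum_{i=1}^d\frac{2L^i}{s-L^i},\qquad L\to\infty .$$

Up to sign and time reversal, its Hankel operator is the sum of the projections onto the unit vectors $\sqrt{2L^i}\,e^{-L^i\tau}$ in $L_2(0,\infty)$. Their Gram matrix tends to $I$, so $\|\mathbf H_{G_L}\|\to1$.

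Suppose that along a sequence $L\to\infty$ there are $Q_L\in RH_\infty$ of degree at most $k$ such that $X_L=G_L-Q_L$ has norm at most $\gamma$. Then $\gamma\ge1$, and it suffices to prove

$$d\le(k+1)\lfloor\gamma\rfloor. \tag{5.1}$$

Pass to a subsequence on which the modulus of each pole of $Q_L$, divided by each $L^i$, converges in $[0,\infty]$. A pole is *at scale $i$* if this limit is finite and nonzero. It is *in gap $i$* if the limit is $\infty$ for $L^i$ and $0$ for $L^{i+1}$. Let $k_i$ be the number of poles at scale $i$.

By Lemma 3.2, along a further subsequence,

$$X_L(L^is)\to X_i(s)=\frac2{s-1}-S_i(s),\qquad S_i\in RH_\infty,\quad\deg S_i\le k_i ,$$

locally uniformly away from $0$, $1$, $\infty$ and the limits of the rescaled poles. Also $\|X_i\|_\infty\le\gamma$. Put $x_i=X_i(0)$ and $y_i=X_i(\infty)$. Both lie in $[-\gamma,\gamma]$. We need three observations.

(i) *If gap $i$ contains no pole, then $y_i=x_{i+1}$.* For a large fixed $\Lambda$ and all large $L$, the function $X_L$ is holomorphic on the annulus $\Lambda L^i\le|s|\le L^{i+1}/\Lambda$. Its means over the two boundary circles agree, and they converge to $y_i$ and $x_{i+1}$.

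(ii) *If $k_i=0$, then $y_i=x_i+2$.* In this case $S_i$ is constant.

(iii) *If $k_i=1$, then $x_i\le\gamma-2$ or $y_i\ge2-\gamma$.* For some $\lambda>0$ and real $\beta$,

$$X_i(s)=\frac{y_is^2+\beta s-\lambda x_i}{(s-1)(s+\lambda)}.$$

The residue at 1 is 2, so $\beta=2(1+\lambda)+\lambda x_i-y_i$. At the frequency $\sqrt\lambda$, the denominator has modulus $\sqrt\lambda(1+\lambda)$ and the numerator has imaginary part $\beta\sqrt\lambda$. Hence

$$\gamma\ge2+\frac{\lambda x_i-y_i}{1+\lambda}\ge2+\min(x_i,-y_i).$$

By (ii) and (iii), we can choose intervals $[\alpha_i,\alpha_i+2]\subset[-\gamma,\gamma]$ so that at most $k_i$ of the two equalities $\alpha_i=x_i$ and $\alpha_i+2=y_i$ fail. When $k_i\ge2$, simply take $\alpha_i=-1$.

By (i), the relation $\alpha_{i+1}=\alpha_i+2$ then fails for at most $k$ indices. The $d$ intervals therefore form at most $k+1$ runs of intervals laid end to end. Each run lies in $[-\gamma,\gamma]$, so it has at most $\lfloor\gamma\rfloor$ members. This proves (5.1). ∎

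Theorems 3.1 and 5.1 together give the following exact values.

**Corollary 5.2.** *Over all $R\in RL_\infty$ whose (1,1) block is antistable of degree $d\ge2$, the supremum of $\gamma^{(k)}/\gamma_o$ is as follows.*

| Order | $R_{11}$ alone | 2-block | 4-block |
|---|---|---|---|
| $k\ge d-1$ | $1$ | $\sqrt2$ | $5/3$ |
| $k=d-2$ | $2$ | $\sqrt5$ | $(2+2\sqrt7)/3$ |
| $k=0$ | $d$ | $\sqrt{d^2+1}$ | $(d+2\sqrt{d^2+3})/3$ |

## 6. Example

We return to the disc. In the following family the order of $R_{11}$ grows with that of $R$, and a fixed fraction of the states gains nothing at all.

Fix $N\ge1$ and $\frac12<\alpha<1$. Take $a,c$ for $t=\alpha$, and define $r\in(0,1)$ by $(1+a)(1-r)=2(1-\alpha)$. Put

$$\varphi=\frac{(1-r)(1+z^{2N})}{2(1-rz^{2N})},\qquad R=\begin{bmatrix}\alpha z^{-N}&c\varphi z^{-N}\\c\varphi&1-(1-a)\varphi\end{bmatrix}.$$

The matrix $\operatorname{diag}(z^N,1)R$ is affine in $\varphi$. Hence $\deg R\le3N$ for two blocks and $\deg R\le5N$ for four. The best approximation of $R_{11}$ is $Q=0$.

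**(A) The optimal norm is $\gamma_o=1$.** It is attained by

$$Q_o=\frac{(1+a)(1-r^2)\,z^N}{2(1-rz^{2N})}.$$

Indeed, $Q_o=(1+a)z^{-N}(\varphi-\varphi(0))$ and $\alpha=1-(1+a)\varphi(0)$. The error is therefore $\operatorname{diag}(z^{-N},1)\Theta$, with $\Theta$ as in (4.2), and it has norm 1. No smaller value is possible, since the second row of $R$ has norm 1 at $z=1$.

**(B) For every $k<N$, $\ \gamma^{(k)}=J(0)=\Phi(\alpha)$.** Lemma 2.1 gives $J(0)\le\Phi(\alpha)$.

Conversely, let $Q=p/q$ be stable and in lowest terms, with $\deg p,\deg q<N$. The trigonometric polynomial $z^Np\bar q$ contains only the frequencies $1,\dots,2N-1$. Thus

$$\sum_{\zeta^{2N}=1}|q(\zeta)|^2\operatorname{Re}\big(\zeta^NQ(\zeta)\big)=0,$$

and $\operatorname{Re}\,\zeta^NQ(\zeta)\le0$ at one of these roots. There $\varphi=1$. After its first row is multiplied by $\zeta^N$, the error matrix becomes

$$\begin{bmatrix}\alpha-\zeta^NQ(\zeta)&c\\c&a\end{bmatrix}.$$

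By (2.1), $J(Q)\ge\Phi(\alpha)$.

**Remarks**

(a) As $\alpha\to1$, the loss $\Phi(\alpha)$ tends to κ while the orders stay fixed. The example also shows that $k_0$ in Theorem 4.1 cannot be chosen independently of $G$: after division by $\alpha$, all these problems are completions of $z^{-N}$.

(b) The order of $Q$ here is the order of an actual controller. Consider the stable plant with

$$P_{11}=\operatorname{diag}(z^N,1)R,\qquad P_{12}=-[z^N\ \ 0]^T,\qquad P_{21}=[1\ \ 0],\qquad P_{22}=0,$$

where $P_{21}=1$ in the 2-block case. Its order is at most $3N$ for two blocks and $5N$ for four. Its stabilizing controllers are exactly the $Q\in RH_\infty$, and its closed-loop norm is $J(Q)$.

## 7. Conclusions

The guarantee for the non-iterative design in [1] can be improved from 2 to 5/3 for four blocks, and cannot be improved from √2 for two. These constants also limit every other design whose order is bounded in terms of the (1,1) block alone. For a fixed (1,1) block with an unstable pole and for $k_0\le k\le n$, using $k$ states on data of order $n$ improves the worst-case factor by an amount proportional to $k/n$.

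These are worst-case statements. The constructions use lightly damped or widely separated poles, and they do not conflict with the good practical experience with model reduction reported in [1]. We have not determined how the constants of Theorem 4.1 depend on $G$, or the exact value of $T(d,k)$ for $0<k<d-2$. For scalar $G$, Pekarskii's approximation theorem [9] is the closest earlier result on the latter question.
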